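# Machine Learning in First-Price Auctions: Minimax Rates and Inference Without First-Stage Rate Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

A machine-learned conditional density of bids can be used to recover private values in auctions with many covariates, but its error is unknown and enters nonlinearly. We determine, up to constants, what such a first stage delivers for three population-level parameters at a given point: the value distribution, the value density, and revenue under a counterfactual reserve price. We assume symmetric, conditionally independent private values. Bid densities have $R+1$ derivatives and obey known bounds on a known interval around the relevant bid. Their dependence on observed and unobserved auction characteristics is otherwise unrestricted.

First, we construct a confidence interval with finite-sample coverage for every independently trained first stage, however inaccurate. Its length adapts to the unknown first-stage error at the optimal rate. With only one bid per auction, no such interval can shrink. Second, we obtain the minimax rate as a function of the number of auctions $n$, the first-stage error, and the number of observed bids. The value density can be estimated at the covariate-free rate $n^{-R/(2R+3)}$, uniformly over first stages of a given accuracy, if and only if that accuracy is $O(n^{-1/4})$.

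**Keywords:** Conditional Density; First-Price Auctions; Debiased Machine Learning; Unobserved Heterogeneity; Honest Inference; Minimax Rates

**JEL Classification Codes:** C13; C14; C57; D44

## 1 Introduction

Many structural parameters are known functionals of a conditional density. In a first-price auction, the conditional density of bids determines the bidders' values (Guerre et al. (2000)). If the value density has $R$ derivatives and there are $d$ continuous covariates, the optimal rate for estimating it is $n^{-R/(2R+d+3)}$, up to logarithms. This is too slow when auctioned objects differ along many dimensions.

Zhang (2023), building on Izbicki and Lee (2017), proposes a cross-validated conditional density estimator based on machine learning and bounds its integrated squared error. Auctions are the first motivating example of that paper, but it does not study what the bound implies for values. Its inference results, which concern difference-in-differences, assume $o(n^{-1/4})$ rates for the nuisance regressions, as is customary in double/debiased machine learning (Chernozhukov et al. (2018)). We ask how accurately auction parameters can be recovered from a conditional density estimate of given integrated error, and whether valid inference requires any assumption on that error.

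The auction literature usually handles covariates by kernel smoothing (Ma et al. (2019)), index restrictions (Haile et al. (2006)), or quantile regression (Gimenes and Guerre (2022)). Point identification with unobserved heterogeneity requires further structure (Krasnokutskaya (2011); Hu et al. (2013)), and Armstrong (2013) derives bounds without it. In the debiasing literature, Escanciano and Gazzei (2026) treat functionals of conditional distributions, and Chernozhukov and Shi (2026) develop higher-order corrections. When nothing is known about a first stage except its accuracy, first-order debiasing is optimal for several standard functionals (Balakrishnan et al. (2023); Jin and Syrgkanis (2024)). The accuracy it needs can sometimes be refuted by the data but in general cannot be confirmed (Liu et al. (2020)).

Auctions behave differently, because each one supplies several draws from the same conditional density. Under the smoothness and support conditions of Assumption 3.1, we prove two sets of results.

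The first concerns inference. We bound the entire bias of a debiased estimator by quantities that two bids per auction estimate without bias. This gives a confidence interval that is valid for every first stage and in the presence of unobserved heterogeneity (Theorem 3.1). Its length has the best possible order, and with one bid per auction no equally valid interval shrinks at all (Theorem 4.2). For the value density, a version of the interval is asymptotically as short as the usual undersmoothed Wald interval whenever the first-stage error is $O(n^{-1/4})$ (Proposition 3.1).

The second is the minimax rate for every integer $R\ge1$ and every fixed number of bidders (Theorem 4.1). For example, let $\varepsilon\in[n^{-1/2},1]$ bound the root integrated squared error of the first stage. For $R\ge3$ and at least two observed bids, the minimax error for the value density has order

$$
n^{-\frac{R}{2R+3}}+n^{-\frac{R-1}{2R+3}}\,\varepsilon^{\frac{4}{2R+3}}+\varepsilon^2. \tag{1}
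$$

First-order debiasing attains only $n^{-R/(2R+3)}+\varepsilon^{4R/(2R+3)}$. Our estimator attains (1) without knowing $\varepsilon$.

Several of our tools have precedents. Higher-order corrections with truncated kernels are due to Robins et al. (2008), and Bonhomme et al. (2024) use repeated observations to obtain higher-order orthogonality in likelihood models. Our intervals add a bias bound, in the manner of Armstrong and Kolesár (2020), except that the bound is estimated. Our lower bounds use moment matching, as in Lepski et al. (1999).

Section 2 describes the parameters. Section 3 constructs the estimator and the intervals, Section 4 establishes optimality, and Section 5 concludes. Proofs are in the appendix.

## 2 Applications

We observe $n$ i.i.d. first-price auctions, each with $I\ge2$ risk-neutral bidders and no binding reserve price. The bidders know the state $U$ of their auction. The researcher observes a component $X$ of $U$, of any dimension. Given $U$, private values are i.i.d. and bidders play the symmetric equilibrium. The bids $B_1,\dots,B_I\in[0,1]$ are then conditionally i.i.d., with density $g_U$.

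For a bid density $g$ with distribution function $G$, the first-order condition of Guerre et al. (2000) says that the bid $b$ is placed by a bidder with value

$$
\xi_g(b)=b+\frac{G(b)}{(I-1)g(b)}.
$$

Fix a value $v$, and let $\beta=\beta(g)$ solve $\xi_g(\beta)=v$. Our parameters have the form $\theta=E[\Psi(g_U)]$. An index $q\in\{0,1\}$ records whether $\Psi$ involves $g'$.

**Example 2.1 (Value Distribution, $q=0$).** The probability that a bidder's value is at most $v$ corresponds to $\Psi(g)=G(\beta)$. ■

**Example 2.2 (Value Density, $q=1$).** The density of values at $v$ corresponds to

$$
\Psi(g)=\frac{g(\beta)}{\xi_g'(\beta)}=\frac{(I-1)g(\beta)^3}{Ig(\beta)^2-G(\beta)g'(\beta)}.
$$

■

**Example 2.3 (Counterfactual Revenue, $q=0$).** Suppose the seller introduces the reserve price $v$. Bidders with lower values drop out. By the envelope formula, the expected payment of each remaining bidder rises by the former surplus of type $v$, which is $(v-\beta)G(\beta)^{I-1}$. Expected revenue therefore corresponds to

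$$
\Psi(g)=\beta\{1-G(\beta)^I\}+\int_\beta^1\{1-G(b)^I\}\,db+I(v-\beta)G(\beta)^{I-1}\{1-G(\beta)\}.
$$

■

All results below cover these three examples unless stated otherwise.

## 3 Double/Debiased Inference in First-Price Auctions

### 3.1 Setup

An integer $R\ge1$, constants $M\ge1$ and $\tau>0$, and an interval $[b_L,b_H]\subset[0,1]$ are known.

**Assumption 3.1 (Bids).** *Almost surely $g_U\in\mathcal G$, where $\mathcal G$ is the set of densities $g$ on $[0,1]$ such that:*

*(i) the support of $g$ is an interval containing $[b_L,b_H]$, on which $g$ is positive and continuous and $\xi_g$ is strictly increasing;*

*(ii) on $[b_L,b_H]$, $g$ is $R+1$ times continuously differentiable, $|g^{(j)}|\le M$ for $0\le j\le R+1$, $g\ge1/M$, and $\xi_g'\ge1/M$;*

*(iii) $\beta(g)$ exists and lies in $[b_L+\tau,b_H-\tau]$.*

Condition (i) makes $g$ an equilibrium bid density. Condition (ii) corresponds to a value density with $R$ derivatives (Guerre et al. (2000), Proposition 1). Condition (iii) keeps the relevant bid away from the boundary in every auction. No continuity in $U$ is required.

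**Assumption 3.2 (First Stage).** *The first stage is a measurable map $x\mapsto\hat g_x\in\mathcal G$, constructed independently of the $n$ auctions.*

We condition on the first stage throughout. Membership in $\mathcal G$ is harmless. Any estimate can be replaced by a nearly closest element of a countable dense subset of $\mathcal G$, which at most doubles its $L^2$ error, up to an arbitrarily small term.

With $\|\cdot\|$ the $L^2[0,1]$ norm, define

$$
\varepsilon_2^2=E\|g_U-\hat g_X\|^2,\qquad \varepsilon_\infty=\operatorname{ess\,sup}\|g_U-\hat g_X\|.
$$

If $U=X$, then $\varepsilon_2^2$ is the loss studied in Zhang (2023). In general it is that loss plus $E\|g_U-E[g_U|X]\|^2$, which measures unobserved heterogeneity.

Constants, including those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $(I,R,M,\tau)$. A *dyadic* number is one of $1,1/2,1/4,\dots$, and sums over $u$ range over dyadic numbers. Let $h$ be the largest power of $1/4$ not exceeding $n^{-1/(2R+3)}$. Put

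$$
S=R+1-q,\qquad m_k=(k+1)R+1-q,\qquad \rho_k(w)=w^{(k-1)(k-1+q)}\,(h\wedge w^k)^{S+1-k}.
$$

Note that $m_S=(R+1)S$, and that $\rho_k(w)=w^{m_{k-1}}$ when $w^k\le h$.

### 3.2 Orthogonal Scores

Consider one auction, and write $g=g_U$, $\hat g=\hat g_X$ and $\hat b=\beta(\hat g)$. The first-stage errors at $\hat b$ are

$$
d_{-1}=G(\hat b)-\hat G(\hat b),\qquad d_j=g^{(j)}(\hat b)-\hat g^{(j)}(\hat b),\quad 0\le j\le R.
$$

With $j^+=\max(j,0)$, summarize their size by

$$
\omega=\max_{-1\le j\le R}|d_j|^{1/(R+1-j^+)}.
$$

In Example 2.3, let $N(g)=\int_{\hat b}^1(1-G^I)$ and $\hat N=(\max_iB_i-\hat b)_+$, so that $E[\hat N|U]=N(g)$. In the other examples, set $N=\hat N=0$.

**Lemma 3.1.** *Let $g,\hat g\in\mathcal G$ and $1\le K\le S$. There is a polynomial $Q_K$ of degree at most $K$, with bounded coefficients determined by $\hat g$, such that*

$$
|\Psi(g)-N(g)-Q_K(d_{-1},\dots,d_R)|\lesssim\omega^{m_K}.
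$$

*Every monomial $d_{j_1}\cdots d_{j_k}$ of $Q_K$ with $k\ge1$ satisfies $\sum_i j_i^+\le k-1+q$. For $1\le k\le K$, the coefficient of $d_0^{k-1}d_{k-1+q}$ is bounded away from zero.*

The proof gives $Q_K$ as a Taylor polynomial. We estimate each monomial using a separate bid for each factor.

For $0\le j\le R$, let $\mathcal K_j$ be a polynomial on $[0,\tau]$, zero elsewhere, such that $\int\mathcal K_j(t)t^i\,dt=j!\,\mathbf 1\{i=j\}$ for $0\le i\le R$. For $0<u\le1$, define

$$
Z_j(u;B)=u^{-j-1}\left\{\mathcal K_j\Big(\frac{B-\hat b}{u}\Big)-\int\mathcal K_j\Big(\frac{b-\hat b}{u}\Big)\hat g(b)\,db\right\}.
$$

Also set $Z_{-1}(u;B)=\mathbf 1\{B\le\hat b\}-\hat G(\hat b)$. Let $d_j(u)=E[Z_j(u;B_1)|U]$. Taylor's theorem and the bound $g\le M$ give

$$
|d_j(u)-d_j|\lesssim u^{R+1-j^+},\qquad E[Z_j(u;B_1)^2|U]\lesssim u^{-2j^+-1}. \tag{2}
$$

Fix a dyadic $w$ with $w^K\ge h$. Put $\Delta Z_j(w;B)=Z_j(w;B)$, and $\Delta Z_j(u;B)=Z_j(u;B)-Z_j(2u;B)$ for dyadic $u<w$. The score $\psi_{K,w}$ is obtained from $\hat N+Q_K$ by replacing each monomial $d_{j_1}\cdots d_{j_k}$ with

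$$
\sum_{\substack{u_1,\dots,u_k\le w\\ u_1\cdots u_k\ge h}}\ \prod_{i=1}^k\Delta Z_{j_i}(u_i;B_i). \tag{3}
$$

For $k=1$, the sum reduces to $Z_{j_1}(h;B_1)$, so $\psi_{1,w}$ is an ordinary kernel-smoothed orthogonal score. For $k\ge2$, the restriction on the product of bandwidths keeps the variance under control.

The bias depends on the first stage through the normalized local errors

$$
a_U(u)=\sum_{j=-1}^R\frac{d_j(u)^2}{u^{2(R+1-j^+)}},\qquad a(u)=E[a_U(u)].
$$

**Lemma 3.2.** *Suppose Assumptions 3.1 and 3.2 hold, $1\le K\le\min(I,S)$, and $w$ is dyadic with $w^K\ge h$. Then*

$$
n^{-1/2}(E\psi_{K,w}^2)^{1/2}\lesssim\sum_{k=1}^K\rho_k(w),
$$

$$
\big|E[\psi_{K,w}|U]-\Psi(g_U)\big|\lesssim\sum_{k=1}^K\rho_k(w)\{1+a_U(w)\}^{(k-1)/2}+\omega^{m_K}.
$$

### 3.3 Estimation and Inference

Although $a_U(u)$ cannot be estimated consistently for any one auction, its mean can. Split the auctions into two halves. Let $\hat a(u)$ be the average over the first half of

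$$
\sum_{j=-1}^R\frac{Z_j(u;B_1)Z_j(u;B_2)}{u^{2(R+1-j^+)}}.
$$

**Lemma 3.3.** *Under Assumptions 3.1 and 3.2, for every dyadic $w$ and every $m\in\{m_1,\dots,m_S\}$:*

*(i) $\omega^m\lesssim w^m+\sum_{w\le u\le1}u^ma_U(u)$;*

*(ii) $\sum_{u\le1}u^{2R+3}a_U(u)\lesssim\|g_U-\hat g_X\|^2$;*

*(iii) $\hat a(u)$ has mean $a(u)$ and standard deviation $O\big((\sqrt h/u)^{2R+3}\big)$.*

Part (i) is the key to inference. It bounds the full nonlinear remainder by a linear combination of local errors, whether or not those errors are small.

**Algorithm 3.1.** *Let $K=\min(2,S)$.*

- *Step 1: choose the dyadic $\hat w\in[\sqrt h,1]$ that minimizes*
$$
\hat\Phi(w)=\rho_2(w)\{1+\hat a(w)\}+w^{m_K}+\sum_{w\le u\le1}u^{m_K}\hat a(u).
$$
*Set $\hat r=\max\{\hat\Phi(\hat w),\rho_2(\sqrt h)\}$.*

- *Step 2: let $\hat\theta$ be the average of $\psi_{K,\hat w}$ over the second half of the auctions.*

For $0\le\varepsilon\le1$, define

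$$
r_n(\varepsilon)=h^{S-1}\bar w^{1+q}+\bar w^{m_{\min(2,S)}}+\varepsilon^2,\qquad \bar w=(\varepsilon\vee n^{-1/4})^{2/(2R+3)}.
$$

**Theorem 3.1 (Inference Without Rate Conditions).** *There is a constant $C=C(I,R,M,\tau)$ such that the following hold for every $n\ge2$, every law satisfying Assumption 3.1, and every first stage satisfying Assumption 3.2.*

*(i) For all $\alpha\in(0,1)$,*
$$
P\big(|\hat\theta-\theta|\le C\alpha^{-1/2}\hat r\big)\ge1-\alpha.
$$

*(ii) If $\varepsilon_2\le\varepsilon\le1$, then*
$$
E[(\hat\theta-\theta)^2]+E[\hat r^2]\le C\,r_n(\varepsilon)^2.
$$

A poor learner or an omitted auction characteristic can lengthen the interval, but cannot invalidate it.

The constant $C$ is conservative. For the value density, undersmoothing removes the need to compute it. Take $h'$ with $h'/h\to0$ and $nh'\to\infty$. Replace each $d_j$ in $Q_1$ by $I^{-1}\sum_iZ_j(h';B_i)$, and let $\tilde\theta$ and $\tilde\sigma^2$ be the sample mean and variance of the resulting score. Put

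$$
\tilde r=h^R+\sum_{\sqrt h\le u\le1}u^{2R}\max\{\hat a(u),0\}.
$$

**Proposition 3.1.** *In Example 2.2, the interval*

$$
\tilde\theta\pm\left\{z_{1-\alpha/2}\,\tilde\sigma/\sqrt n+(h/h')\,\tilde r\right\}
$$

*has asymptotic coverage at least $1-\alpha$, uniformly under Assumptions 3.1 and 3.2. If $\varepsilon_2=O(n^{-1/4})$, the ratio of its length to that of the Wald interval tends to one in probability.*

**Remark 3.1.** *The bounds in this section are established auction by auction, so $v$ and $[b_L,b_H]$ may be known functions of $X$. This covers reserve prices that depend on covariates. Also, $\|g-\hat g\|^2$ may be replaced by $\{G(b_L)-\hat G(b_L)\}^2+\int_{b_L}^{b_H}(g-\hat g)^2$. The first stage therefore need not locate the endpoints of the support.*

## 4 Minimax Rates

Suppose that only $B_1,\dots,B_J$ are observed in each auction, where $1\le J\le I$. For $p\in\{2,\infty\}$, define

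$$
\mathcal M_p(\varepsilon)=\sup_{\hat g}\ \inf_{\check\theta}\ \sup_{P:\ \varepsilon_p\le\varepsilon}\big\{E(\check\theta-\theta)^2\big\}^{1/2},
$$

where the suprema are subject to Assumptions 3.1 and 3.2. The estimator may use the covariates in any way. As in Balakrishnan et al. (2023), its only additional information about their role is the accuracy of the first stage.

**Assumption 4.1 (Nondegeneracy).** *Some density $g_0$ satisfies the conditions defining $\mathcal G$ with $(M/2,2\tau)$ in place of $(M,\tau)$. The covariate space contains a copy of $[0,1]$.*

The uniform density qualifies if $v(I-1)/I\in(b_L,b_H)$, $M$ is large and $\tau$ is small.

**Theorem 4.1 (Minimax Rates).** *Suppose Assumption 4.1 holds, and in Example 2.3 let $J=I$. For $n^{-1/2}\le\varepsilon\le1$, put $w=\varepsilon^{2/(2R+3)}$ and $K=\min(J,S)$. Then*

$$
\mathcal M_\infty(\varepsilon)\asymp\sum_{k=1}^K\rho_k(w)+w^{m_K},\qquad \mathcal M_2(\varepsilon)\asymp\mathcal M_\infty(\varepsilon)+\varepsilon^2.
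$$

*The lower bounds hold even if $U=X$.*

The theorem has four consequences.

First, it gives the accuracy needed for the covariate-free rate $h^S$. For the value density, the condition is $\varepsilon\lesssim n^{-1/4}$. For the value distribution and for revenue, it is the stronger condition $\varepsilon\lesssim n^{-(R+1)/(4R+2)}$. Neither threshold depends on the number of bidders.

Second, if $J\ge2$, then $\mathcal M_2(\varepsilon)\asymp r_n(\varepsilon)$ for $\varepsilon\ge n^{-1/4}$. For the value density this holds over the whole range of $\varepsilon$. In these cases Algorithm 3.1 is minimax optimal without knowing $\varepsilon$, and corrections beyond the second order cannot improve the rate.

Third, first-order debiasing is generally suboptimal. The proof constructs two laws with the same distribution of $(X,B_1)$ whose parameters differ by order $w^{m_1}$. Any average of scores involving one bid at a time has worst-case bias at least of that order. When $S\ge2$, this is of larger order than $r_n(\varepsilon)$ whenever $n^{-1/4}\ll\varepsilon\ll1$.

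Fourth, if the first stage is uniformly accurate, each additional bid multiplies the term $w^{m_K}$ by $w^R$, until $J=S$. With unobserved heterogeneity, this term and the term $\varepsilon^2$ reflect a failure of identification. They are attained by pairs of observationally equivalent models.

For the last result, let $P_0$ be the law with $U=X$ uniform on $[0,1]$ and $g_U\equiv g_0$.

**Theorem 4.2 (Optimal Length).** *Suppose Assumption 4.1 holds, $\hat g_x\equiv g_0$, and $n$ exceeds a sufficiently large constant. Let $\mathcal I$ be an interval with coverage at least $3/4$ under every law satisfying Assumption 3.1 with $U=X$.*

*(i) If all bids are observed, then $\sup_{P:\,\varepsilon_2\le\varepsilon}E|\mathcal I|\gtrsim r_n(\varepsilon)$ for every $0\le\varepsilon\le1$.*

*(ii) If $J=1$, then $E_{P_0}|\mathcal I|\gtrsim1$, although the first stage is exact under $P_0$.*

## 5 Conclusion

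Under Assumption 3.1, repeated bids allow the first-stage error to be bounded from the data. This makes rate conditions on the machine learner unnecessary for valid inference, and the resulting intervals have optimal length up to constants. Repeated bids also permit corrections that improve on first-order debiasing and attain the minimax rate. Our results concern population averages at an interior value, with known smoothness and conditionally independent private values. Bands that are uniform in $v$, boundary values, and sharp constants remain open.

## A Proofs

### A.1 Proof of Lemma 3.1

**Step 1: Reduction to finitely many variables.** Let $t_*=\beta(g)-\hat b$. Since $\xi_g'\ge1/M$ and $\xi_{\hat g}(\hat b)=v$,

$$
|t_*|\le M|\xi_g(\hat b)-\xi_{\hat g}(\hat b)|\lesssim|d_{-1}|+|d_0|\lesssim\omega^{R+1}.
$$

The Taylor polynomial of $G$ at $\hat b$ is

$$
T(t)=\hat G(\hat b)+d_{-1}+\sum_{j=0}^R\{\hat g^{(j)}(\hat b)+d_j\}\frac{t^{j+1}}{(j+1)!}.
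$$

It satisfies $T^{(i)}(t_*)=G^{(i)}(\beta)+O(|t_*|^{R+2-i})$ for $i=0,1,2$. Define

$$
\mathcal E(t,d)=T(t)-(I-1)(v-\hat b-t)T'(t).
$$

Then $\mathcal E(0,0)=0$ and $\mathcal E(t_*,d)=O(|t_*|^{R+1})$. The quantities

$$
D=\partial_t\mathcal E(0,0)=(I-1)\hat g(\hat b)\xi_{\hat g}'(\hat b),\qquad y=(I-1)(v-\hat b)=\hat G(\hat b)/\hat g(\hat b)
$$

are bounded above and away from zero. The implicit function theorem gives an analytic solution $t(d)$ of $\mathcal E(t,d)=0$ near $d=0$. The neighborhood and the bounds on derivatives are uniform over $\hat g\in\mathcal G$. For small $\omega$, we have $|t_*-t(d)|\lesssim|t_*|^{R+1}$.

In the three examples, respectively, let $\Lambda(t,d)$ equal

$$
T,\qquad\frac{(I-1)T'^3}{IT'^2-TT''},\qquad(\hat b+t)(1-T^I)-\int_0^t(1-T^I)+I(v-\hat b-t)T^{I-1}(1-T).
$$

Put $H(d)=\Lambda(t(d),d)$. For small $\omega$,

$$
\Psi(g)-N(g)=H(d)+O(|t_*|^{R+1-q})=H(d)+O(\omega^{m_S}). \tag{4}
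$$

Let $Q_K$ be the Taylor polynomial of $H$ at zero of degree $K$.

**Step 2: The monomials of $H$.** Give $t$ grade $-1$ and $d_j$ grade $j^+-1$. The grade of a monomial is the sum of the grades of its factors. Every nonconstant monomial of $T$, $T'$ and $\mathcal E$ has grade at most $-1$. Every monomial of $T''$ has grade at most $0$.

The power series of $t(d)$ is obtained by iterating $t\mapsto t-\mathcal E(t,d)/D$ from zero, with each iteration fixing one more degree. Its monomials therefore have grade at most $-1$. Since $\Lambda$ involves $T''$ only when $q=1$, the nonconstant monomials of $H$ have grade at most $q-1$. For a monomial of degree $k$, this says that $\sum_i j_i^+\le k-1+q$.

For $\omega\le1$, such a monomial is at most $\omega^{k(R+1)-(k-1+q)}=\omega^{m_{k-1}}$ in absolute value. Expand $H$ through degree $m_K-1$. The terms of degree above $K$ are $O(\omega^{m_K})$. So is the Taylor remainder, because $\max_j|d_j|\le\omega$. With (4), this proves the bound for small $\omega$. Otherwise the bound holds because all terms are bounded.

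**Step 3: The leading coefficients.** Let only $d_0$ be nonzero. Then $t=t(d)=(y/D)d_0+O(d_0^2)$, and implicit differentiation gives

$$
\partial t/\partial d_j=(y/D)\,t^j/j!+O(|t|^{j+1}),\qquad j\ge0.
$$

If $q=0$, put $\Gamma=\partial_t\Lambda(0,0)$. This equals $\hat g(\hat b)$ in Example 2.1 and $-Iv\hat G(\hat b)^{I-1}\hat g(\hat b)$ in Example 2.3. We have $\partial H/\partial d_j=\Gamma(y/D)t^j/j!+O(|t|^{j+1})$, so the coefficient of $d_0^{k-1}d_{k-1}$ is $\Gamma(y/D)^k/(k-1)!$.

If $q=1$, the derivative of $\Lambda$ with respect to $T''$ at the origin is $\Gamma=(I-1)\hat g(\hat b)^2y/D^2$. For $j\ge1$, we have $\partial H/\partial d_j=\Gamma t^{j-1}/(j-1)!+O(|t|^j)$. The coefficient of $d_0^{k-1}d_k$ is therefore $\Gamma(y/D)^{k-1}/(k-1)!$.

All these coefficients are bounded away from zero. ■

### A.2 Proof of Lemma 3.2

Fix a monomial of degree $k$. For a tuple $(u_1,\dots,u_k)$, put $\pi=\prod_iu_i$ and $u_*=\min_iu_i$. By Lemma 3.1,

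$$
\prod_iu_i^{-j_i^+}\le u_*^{-(k-1+q)}.
$$

By conditional independence and (2), a summand of (3) has $L^2$ norm $O(\pi^{-1/2}u_*^{-(k-1+q)})$.

The conditional means of $\Delta Z_j(u;B_1)$, summed over all $u\le w$, equal $d_j$. They are $O(u^{R+1-j^+})$ for $u<w$, and at most $a_U(w)^{1/2}w^{R+1-j^+}$ in absolute value for $u=w$. The conditional bias of (3) thus comes from the omitted tuples, those with $\pi<h$. Since $w^k\ge h$, each has at most $k-1$ entries equal to $w$. Its contribution is at most a constant times

$$
\{1+a_U(w)\}^{(k-1)/2}\,\pi^{R+1}u_*^{-(k-1+q)}.
$$

To sum these bounds, fix the position of the smallest entry. Write that entry as $\pi$ divided by the product of the other $k-1$ entries. Summing over those entries gives a factor $O(w^{(k-1)(k-1+q)})$. Since $n^{-1/2}\asymp h^{R+3/2}$, the remaining sums over dyadic $\pi$ satisfy

$$
\sum_{\pi<h}\pi^{S+1-k}+n^{-1/2}\sum_{\pi\ge h}\pi^{1/2-k-q}\lesssim h^{S+1-k},
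$$

where we used $1\le k\le S$. The product of the two factors is $\rho_k(w)$.

Finally, $\hat N$ and the coefficients of $Q_K$ are bounded, and $n^{-1/2}\lesssim\rho_1(w)$. Adding the remainder from Lemma 3.1 completes the proof. ■

### A.3 Proof of Lemma 3.3

By (2),

$$
|d_j|\lesssim\{1+a_U(u)^{1/2}\}\,u^{R+1-j^+}. \tag{5}
$$

Thus $a_U(u)\le1$ implies $\omega\lesssim u$. Let $u_0$ be the smallest dyadic number in $[w,1]$ with $a_U(u_0)\le1$. If $u_0=w$, then $\omega\lesssim w$. If $u_0>w$, then $a_U(u_0/2)>1$, so $\omega^m\lesssim(u_0/2)^ma_U(u_0/2)$. If there is no such $u_0$, then $\omega^m\lesssim1<a_U(1)$. This proves (i).

For (ii), put $e(t)=(g-\hat g)(\hat b+t)$. By Cauchy–Schwarz with weight $t^{1/2}$,

$$
u^{2R+3}a_U(u)\lesssim ud_{-1}^2+\frac1u\Big(\int_0^{\tau u}|e|\Big)^2\lesssim ud_{-1}^2+u^{-1/2}\int_0^{\tau u}e(t)^2t^{1/2}\,dt.
$$

Sum over $u$, using $\sum_{u\ge t/\tau}u^{-1/2}\lesssim t^{-1/2}$ and $|d_{-1}|\le\|g-\hat g\|$.

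For (iii), conditional independence gives unbiasedness. By (2), each term in the definition of $\hat a(u)$ has $L^2$ norm $O(u^{-2R-3})$. The claim follows from $n^{-1/2}\asymp(\sqrt h)^{2R+3}$. ■

We record a consequence. If $\varepsilon_2\le\varepsilon\lesssim w^{R+3/2}$, parts (i) and (ii) give

$$
a(w)\lesssim1,\qquad E[\omega^m]\lesssim w^m+\sum_{w\le u\le1}u^ma(u)\lesssim w^m+\varepsilon^2. \tag{6}
$$

### A.4 Proof of Theorem 3.1

Define $\Phi$ in the same way as $\hat\Phi$, with $a$ in place of $\hat a$. For $w\ge\sqrt h$, we have $\rho_1(w)\le\rho_2(w)$. Let $\mathcal D$ denote the first half of the sample. Lemmas 3.2 and 3.3(i) imply

$$
E[(\hat\theta-\theta)^2|\mathcal D]\lesssim\Phi(\hat w)^2. \tag{7}
$$

Put $r_0=\rho_2(\sqrt h)=(\sqrt h)^{m_1}$ and $\Xi=\max_{\sqrt h\le w\le1}|\hat\Phi(w)-\Phi(w)|$. For $u\ge\sqrt h$, both $\rho_2(u)$ and $u^{m_K}$ are at most $u^{m_1}$. Since $m_1<2R+3$, Lemma 3.3(iii) gives

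$$
(E\Xi^2)^{1/2}\lesssim\sum_{u\ge\sqrt h}u^{m_1}(\sqrt h/u)^{2R+3}\lesssim r_0. \tag{8}
$$

Because $\hat r\ge r_0$, we have $\Phi(\hat w)\le\hat r(1+\Xi/r_0)$. By (7) and (8),

$$
E[(\hat\theta-\theta)^2/\hat r^2]\lesssim1.
$$

Markov's inequality proves (i).

For (ii), note that $\min_w\Phi(w)\ge r_0$. By the choice of $\hat w$, both $\hat r$ and $\Phi(\hat w)$ are at most $\min_w\Phi(w)+2\Xi$. Evaluate $\Phi$ at the smallest dyadic $w\ge\bar w$. By (6), the result is $O(r_n(\varepsilon))$. Combining this with (7) and (8) proves (ii). ■

### A.5 Proof of Proposition 3.1

Consider any sequence of laws and first stages. The coefficient of $d_1$ in $Q_1$ is bounded away from zero, and $g_U\ge1/M$ on the kernel window. The score therefore has variance $\sigma^2\asymp h'^{-3}$, and it is bounded by $O(h'^{-2})$. Since $h'^{-2}/(\sqrt n\sigma)\asymp(nh')^{-1/2}\to0$, the Lindeberg condition holds and $\tilde\sigma/\sigma\to1$ in probability.

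By Lemma 3.1, (2) and Lemma 3.3(i),

$$
|E\tilde\theta-\theta|\lesssim r_*:=h^R+\sum_{\sqrt h\le u\le1}u^{2R}a(u).
$$

As in (8), $E|\tilde r-r_*|\lesssim h^R\le\tilde r$. Hence $r_*/\tilde r=O_p(1)$, and $(h/h')\tilde r$ exceeds the absolute bias with probability tending to one. This proves coverage.

If $\varepsilon_2=O(n^{-1/4})$, then (6) gives $\tilde r=O_p(h^R)$. Since $\sigma/\sqrt n\asymp h^R(h/h')^{3/2}$, the added term is negligible. ■

### A.6 Proof of Theorem 4.1

**Part I: Upper bounds.** Round $w$ up to a dyadic number, which changes the rates by a constant factor. Let $K'$ be the largest $k\le K$ with $w^k\ge h$.

If $\varepsilon_\infty\le\varepsilon$, Lemma 3.3(ii) and (5) give $a_U(w)\lesssim1$ and $\omega\lesssim w$. By Lemma 3.2, the average of $\psi_{K',w}$ has error at most a constant times $\sum_{k\le K'}\rho_k(w)+w^{m_{K'}}$. If $K'<K$, the last term equals $\rho_{K'+1}(w)$. This bounds $\mathcal M_\infty$.

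If $\varepsilon_2\le\varepsilon$, use order $K''=\min(K',2)$. Lemma 3.2 and (6) give the bound $\sum_{k\le K''}\rho_k(w)+w^{m_{K''}}+\varepsilon^2$. If $K''<K'$, then $S\ge3$, so $m_2\ge2R+3$ and $w^{m_2}\lesssim\varepsilon^2$. This bounds $\mathcal M_2$.

**Part II: Lower bounds.** Take $\hat g_x\equiv g_0$, $\beta_0=\beta(g_0)$, and $X$ uniform on $[0,1]$. We construct pairs of laws $P_\pm$ with finitely many auction types, drawn independently of $X$. Call $|\theta(P_+)-\theta(P_-)|$ the *gap* of the pair.

**Step 1: Reduction to observed states.** All type probabilities below are integer multiples of a power of $1/2$. Divide $[0,1]$ into $2^L$ equal cells, and assign types to cells uniformly at random in exactly these proportions. Every assignment gives a law with $U=X$ and the same $\theta$, $\varepsilon_2$ and $\varepsilon_\infty$.

As $L\to\infty$, the sampled covariates fall in distinct cells with probability tending to one, and the types of these cells become independent. The law of the sample, averaged over assignments, thus converges in total variation to the law with types independent of $X$.

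Consequently, if the observed samples under $P_\pm$ are within $1/5$ in total variation, the two averaged laws are within $1/4$ for large $L$. The two-point testing bound then makes the minimax risk at least a constant times the gap, even when $U=X$.

**Step 2: The types.** For $0\le j\le R$, choose a smooth function $\kappa_j$ that is supported in $[-\tau,\tau]$, equals $t^j/j!$ near zero, and integrates to zero on each half-line. Put

$$
\delta_{j,u}(b)=c\,u^{R+1}\kappa_j\{(b-\beta_0)/u\}.
$$

This perturbation has $d_j=cu^{R+1-j}$ and all other $d_i=0$. For $u\le w\le1$, $s,s_0\in[0,I]$ and $|\sigma|\le1$, define

$$
g_{s,\sigma}=g_0+(s-s_0)\delta_{0,w}+\sigma\delta_{j,u}.
$$

We take $s_0=0$ unless stated otherwise. The perturbations change $g_0$, its first $R+1$ derivatives, $\xi_{g_0}$ and $\xi_{g_0}'$ by $O(c)$. They leave the distribution function unchanged outside $[b_L,b_H]$. For a small constant $c$, Assumption 4.1 therefore gives $g_{s,\sigma}\in\mathcal G$ and $\|g_{s,\sigma}-g_0\|\le w^{R+3/2}$.

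Fix $1\le k\le I+1$. Under $P_\pm$, draw $s\sim\operatorname{Binomial}(k-1,1/2)$ and set $\sigma=\pm(-1)^s$. For any function $\varphi$ of the type, the difference between its two expectations is

$$
\nabla_k\varphi=2^{1-k}\sum_{s=0}^{k-1}(-1)^s\binom{k-1}{s}\{\varphi(s,1)-\varphi(s,-1)\}.
$$

This operator annihilates $s^i\sigma^l$ unless $i\ge k-1$ and $l$ is odd.

Apply it to $\prod_{i\le J}g_{s,\sigma}(b_i)$. Every surviving term has at least $k-1$ factors $\delta_{0,w}$ and at least one factor $\delta_{j,u}$. If $k>J$, the two observed laws are identical. Otherwise, since $g_{s,\sigma}\ge g_0/2$, their chi-squared divergence for one auction is

$$
O\big(c^2(w^{k-1}u)^{2R+3}\big). \tag{9}
$$

For small $c$, the samples are thus within $1/5$ in total variation whenever $w^{k-1}u\le h$. We now fix $c$, and first suppose that $w$ is at most a small constant $w_0$.

**Step 3: The terms $\rho_k(w)$.** Let $k\le\min(S,J+1)$ and $j=k-1+q$. Apply Lemma 3.1 with the polynomial $Q_S$. The lowest monomial surviving $\nabla_k$ is $d_0^{k-1}d_j$, and its coefficient is bounded away from zero. The other surviving monomials are of smaller order as $w\to0$. So is $\nabla_kN$, which is $O(w^{(R+2)(k-1)}u^{R+3})$. Since $\omega\lesssim w$, the gap is at least

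$$
c_1w^{(R+1)(k-1)}u^{S+1-k}-C_1w^{m_S}. \tag{10}
$$

For $k\le K$, choose $u=(h\wedge w^k)/w^{k-1}$. Steps 1 and 2 give

$$
\mathcal M_\infty(\varepsilon)\ge c_2\rho_k(w)-C_2w^{m_S}. \tag{11}
$$

If $J<S$, also choose $k=J+1$ and $u=w$. The observed laws are then identical, and (11) holds with $w^{m_J}$ in place of $\rho_k(w)$.

**Step 4: The term $w^{m_S}$.** Take $k=I+1$, $j=q$ and $u=c'w^{R+1}$, with $c'$ small. The observed laws are identical even if all bids are recorded.

For $s\ge1$, the density $g_{s,0}$ exceeds $g_0$ at $\beta_0$ by $scw^{R+1}$, while its distribution function is unchanged there. Hence $v-\xi_{g_{s,0}}(\beta_0)\gtrsim w^{R+1}$. The derivative of $\xi_{g_{s,0}}$ is bounded on $[b_L,b_H]$, so $\beta(g_{s,0})>\beta_0+\tau u$ when $c'$ is small.

To the right of $\beta_0+\tau u$, the distribution function of $g_{s,\sigma}$ does not depend on $\sigma$. It follows that $\Psi(g_{s,1})=\Psi(g_{s,-1})$ for every $s\ge1$. Only $s=0$ contributes to the gap. Applying Lemma 3.1 to that term, for which $\omega\lesssim u$, shows that the gap is

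$$
2^{-I}|\Psi(g_{0,1})-\Psi(g_{0,-1})|\asymp u^S\asymp w^{m_S}.
$$

Thus $\mathcal M_\infty(\varepsilon)\gtrsim w^{m_S}$. This absorbs the negative term in (11) and proves the lower bound for $w\le w_0$. For $w>w_0$, the pair constructed at $w_0$ gives a constant lower bound, which suffices.

**Step 5: The term $\varepsilon^2$.** Choose a dyadic $\lambda\in[\varepsilon^2/2,\varepsilon^2]$. With probability $\lambda$, draw the type from the pair of Step 4 at $w_0$. Otherwise use $g_0$. The observed laws are identical, $\varepsilon_2\le\varepsilon$, and the gap has order $\varepsilon^2$. Since $\mathcal M_2\ge\mathcal M_\infty$, the proof is complete. ■

### A.7 Proof of Theorem 4.2

Consider a pair whose averaged laws in Step 1 above are within $1/4$ in total variation. Under either averaged law, $\mathcal I$ contains both parameter values with probability at least $1/4$. Its expected length is therefore at least a quarter of the gap.

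For $\varepsilon\ge n^{-1/4}$, apply this observation to the pairs in Steps 3–5. It gives the lower bound stated for $\mathcal M_2(\varepsilon)$. That bound is at least a constant times $r_n(\varepsilon)$, because $\rho_2(w)=w^{m_1}$ if $S=1$, and $w^{m_2}\le\varepsilon^2$ if $S\ge3$.

For $\varepsilon<n^{-1/4}$, we have $r_n(\varepsilon)\asymp h^{m_1/2}$. It suffices to find a pair with a gap of this order whose members are both close to $P_0$. One of them then differs from $\theta(P_0)$ by at least half the gap.

- If $q=1$, use Step 3 with $k=1$ and $u=w=h$. The gap has order $h^R$.
- If $q=0$, use Step 3 with $k=2$, $s_0=1/2$ and $u=w=\sqrt h$. Since $m_S>m_1$, (10) gives a gap of order at least $h^{m_1/2}$ for large $n$. Under each law, the two perturbations are negatives of each other, so the linear terms in the joint bid density cancel.

In both cases, each member has chi-squared divergence $O(c^2h^{2R+3})=O(c^2/n)$ from $P_0$ for one auction. This proves (i).

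For (ii), take the pair of Step 4 at $w_0$. Under both laws, a single bid has density $g_0+(I/2)\delta_{0,w_0}$. Mix each law equally with the type $g_0-(I/2)\delta_{0,w_0}$. A single bid now has density $g_0$ under both, exactly as under $P_0$, while the gap remains a positive constant. Step 1 and the opening observation complete the proof. ■
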